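# Homogeneous linear-chain conditional random fields, hidden Markov models, and the number of states needed for their equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract:** Every linear-chain conditional random field (LC-CRF) of length $N$ is the posterior distribution of a hidden Markov model (HMM). The known HMM has transitions that vary with the position and with $N$, even when the potentials do not. We determine when this dependence can be removed, and at what cost, for $k$ labels and an arbitrary observation space. First, an ordinary homogeneous HMM exists for $N\ge3$ exactly when an explicit linear equation has a positive solution. Second, if each label may have several hidden states, the least number of states is either bounded in $N$ or equal to $kN-O(1)$. The position of one point relative to a convex set decides between the two, and outside that set the least number is exactly $k(N-1)$. Third, outside that set and for bounded potentials, linearly many states are needed even when a small fixed error is allowed. Finally, no algorithm decides whether the number of states is bounded.

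## 1. Introduction

Consider hidden labels $X_{1:N}=(X_1,\dots,X_N)$ in a set $\Lambda$ with $k$ elements, and observations $Y_{1:N}$ in a measurable space $\Omega$. Densities and "almost everywhere" (a.e.) refer to powers of a nonzero $\sigma$-finite measure $\nu$ on $\Omega$, which is the counting measure when $\Omega$ is finite. An HMM [1] has the density

$$q(x_{1:N},y_{1:N})=q_1(x_1)q_1(y_1|x_1)\prod_{n=2}^{N}q_n(x_n|x_{n-1})q_n(y_n|x_n).\tag{1.1}$$

An LC-CRF [2] with measurable real potentials $V_n,U_n$ is the conditional distribution

$$p_N(x_{1:N}|y_{1:N})=\frac1{\kappa(y_{1:N})}\exp\Big[\sum_{n=1}^{N-1}V_n(x_n,x_{n+1})+\sum_{n=1}^NU_n(x_n,y_n)\Big].\tag{1.2}$$

Azeraf, Monfrini and Pieczynski ([3, Proposition 1], see also [4]) proved that, for finite $\Omega$, every distribution (1.2) is the posterior of some model (1.1).

In applications both models are usually *homogeneous*: their parameters do not depend on $n$. The construction of [3] does not preserve this property. From $V_n=V$ and $U_n=U$ it produces, in general, $N-1$ different transition matrices. We ask whether a better construction exists.

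**Definition 1**

(i) A "homogeneous HMM" consists of a finite state set $\mathcal S$ partitioned into classes $\mathcal S_x$ ($x\in\Lambda$), an initial law, a transition matrix $P$, and emission densities $e_s$ ($s\in\mathcal S$). The states $S_1,S_2,\dots$ form a Markov chain with matrix $P$. The label $X_n$ is the class of $S_n$. Given the states, the $Y_n$ are independent with densities $e_{S_n}$. We write $q_n(x_{1:n},y_{1:n})$ for the density of $(X_{1:n},Y_{1:n})$. The HMM is "ordinary" if each label has one state.

(ii) A law of $(X_{1:N},Y_{1:N})$ is "equivalent" to $p_N$ if its density is $p_N(x_{1:N}|y_{1:N})r(y_{1:N})$ with $r>0$ a.e. Thus its posterior is defined, and equals $p_N$, at almost every observation.

(iii) For a homogeneous LC-CRF, $K(N)$ is the least number of states of a homogeneous HMM equivalent to $p_N$. All parameters of this HMM may depend on $N$.

Our contributions are the following.

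(a) We characterize the homogeneous LC-CRFs that are equivalent to an ordinary homogeneous HMM (Proposition 1).

(b) Our main result determines $K(N)$ up to an additive constant for every homogeneous LC-CRF (Proposition 2). From $V$ and $U$ we build a compact convex set $H$ of probability vectors on $\Lambda$. With $o$ the uniform vector and $\operatorname{ri}$ the relative interior, for $N\geq 2$,

$$K(N)=\begin{cases}O(1)&\text{if } o\in\operatorname{ri}H,\\ kN-O(1)&\text{if } o\in H\setminus\operatorname{ri}H,\\ k(N-1)&\text{if } o\notin H.\end{cases}$$

In the first case, one transition matrix and one family of emission densities serve for all lengths. In the other cases, storing the position in the hidden state is optimal up to a constant number of states.

(c) For bounded potentials, we show that boundedly many states suffice for every fixed positive error exactly when $o\in H$. Otherwise linearly many are needed (Proposition 3).

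(d) We show that boundedness of $K(N)$ is undecidable, for fixed finite $\Lambda$ and $\Omega$ (Proposition 4).

The closest earlier results besides [3, 4] are those of Smith and Johnson [5], who build on [6, 7], and of Heigold et al. [8]. They obtain position-independent generative parameters for models of *terminated* strings. Their posterior is also conditioned on an end symbol, whose probability may depend on the last label and absorbs the boundary factor left by normalization. The model (1.1) has no such symbol, and our results describe what happens in its absence. To our knowledge, (a)–(d) are new.

## 2. Equivalence between homogeneous HMMs and homogeneous LC-CRFs

### 2.1. Notation and the set $H$

Except in Lemma 1, we assume $V_n=V$ and $U_n=U$. Replacing $\nu$ by a measure with the same null sets changes nothing in Definition 1, so we take $\nu$ to be a probability. Set

$$A(x,x')=e^{V(x,x')},\qquad b_y(x)=\frac{e^{U(x,y)}}{\sum_{x'}e^{U(x',y)}},\qquad M_y=A\operatorname{diag}(b_y),$$

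and write $M_{y_{1:d}}=M_{y_1}\cdots M_{y_d}$. Put

$$w_N(x_{1:N},y_{1:N})=b_{y_1}(x_1)\prod_{n=2}^NM_{y_n}(x_{n-1},x_n).$$

A density $q_N$ is equivalent to $p_N$ if and only if

$$q_N(x_{1:N},y_{1:N})=w_N(x_{1:N},y_{1:N})\,\rho(y_{1:N})\quad\text{with }\rho>0\text{ a.e.}\tag{2.1}$$

A "weight" is an integrable, a.e. positive function $g$ on $\Omega$. We set $m_g=\int g(y)b_y\,d\nu(y)$ and $M[g]=\int g(y)M_y\,d\nu(y)=A\operatorname{diag}(m_g)$.

Let $\mathbf 1$ be the all-ones vector, so that $o=\mathbf 1/k$. Let $|u|$ be the $\ell^1$ norm and $[u]=u/|u|$. Linear forms carry the dual norm.

We use Birkhoff's theorem [9]. For Hilbert's projective distance $\log\max_{x,x'}\frac{u(x)v(x')}{u(x')v(x)}$, a positive matrix maps the nonzero nonnegative vectors into a set of finite diameter $\Delta$, and contracts distances by the factor $\tanh(\Delta/4)<1$. Positive diagonal matrices preserve this distance. Hence there are a measurable map $h$ on $\Omega^\infty$ and numbers $\eta_d\to0$ such that

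$$\big|[M_{y_{1:d}}u]-h(y_{1:\infty})\big|\le\eta_d\quad\text{for all }y_{1:\infty}\text{ and all nonzero }u\ge0.\tag{2.2}$$

Moreover $h(y_{1:\infty})=[M_{y_1}h(y_{2:\infty})]$, and all entries of $h$ are at least $\min A/(k\max A)$.

We define **$H$ as the convex hull of the support of the law of $h$ under $\nu^\infty$**. It is compact. For finite $\Omega$ it is the convex hull of all values of $h$.

By (2.2), every linear form $\varphi$ of norm at most 1 satisfies

$$\varphi(M_{y_{1:L}}u)\ge\big(\varphi(h(y_{1:\infty}))-\eta_L\big)\,|M_{y_{1:L}}u|\qquad(u\ge0).\tag{2.3}$$

This holds for any continuation of $y_{1:L}$, and almost every $y_{1:L}$ has a continuation with $h\in H$.

### 2.2. Construction of equivalent HMMs

The first lemma is the backward normalization of [3, 4], combined with a reweighting of observations in the spirit of [5]. It gives the equivalence of [3] for arbitrary $\Omega$.

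**Lemma 1.** *Consider (1.2), and define $A_n$, $b_{n,y}$ from $V_n$, $U_n$ as above. Take weights $g_1,\dots,g_N$ and a positive vector $f$. Put $m_n=\int g_n(y)b_{n,y}\,d\nu(y)$, $\beta_N=f$, and $\beta_n=A_n\operatorname{diag}(m_{n+1})\beta_{n+1}$. Then*

$$q_1(x)\propto m_1(x)\beta_1(x),\quad q_{n+1}(x'|x)=\frac{A_n(x,x')m_{n+1}(x')\beta_{n+1}(x')}{\beta_n(x)},\quad q_n(y|x)=\frac{b_{n,y}(x)g_n(y)}{m_n(x)}$$

*define an HMM (1.1). Its density is a.e. positive, and its posterior is proportional to $p_N(x_{1:N}|y_{1:N})f(x_N)$.*

**Proof of Lemma 1.** The definitions of $m_n$ and $\beta_n$ normalize the emissions and the transitions. In the product (1.1), all the $m_n$ cancel, and so do all the $\beta_n$ except $\beta_N$. □

For homogeneous potentials, take $g_n=1$ and $f=\mathbf 1$, so that the emissions do not depend on $n$. Use states $(x,j)$ with label $x$, for $1\le j\le N-1$, and start at $j=1$ with law $q_1$. Move from $(x,j)$ to $(x',j+1)$ with probability $q_{j+1}(x'|x)$, identifying the state $(x',N)$ with $(x',1)$. This gives

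$$K(N)\le k(N-1)\qquad(N\ge2).\tag{2.4}$$

Every label needs a state, so $K(N)\ge k$. The next result describes the case of equality.

**Proposition 1.** *For a homogeneous LC-CRF, the following are equivalent:*

*(i) some weight $g$ satisfies $M[g]\mathbf 1=\mathbf 1$;*

*(ii) a single ordinary homogeneous HMM is equivalent to $p_N$ for all $N$;*

*(iii) $K(N)=k$ for some $N\ge3$;*

*(iv) for some $n\ge1$, some law of $(X_{1:n+1},Y_{1:n+1})$, Markovian or not, is equivalent to $p_{n+1}$, and its marginal on $(X_{1:n},Y_{1:n})$ is equivalent to $p_n$.*

**Proof of Proposition 1.** Under (i), apply Lemma 1 with $g_n=g$ and $f=\mathbf 1$. All $\beta_n$ equal $\mathbf 1$, which gives (ii). Clearly (ii) implies (iii).

Under (iii) the HMM is ordinary. With $R(x,x',y)=P(x,x')e_{x'}(y)/M_y(x,x')$, we have

$$\rho=\frac{q_{N-1}}{w_{N-1}}R(x_{N-1},x_N,y_N)=\frac{q_{N-2}}{w_{N-2}}R(x_{N-2},x_{N-1},y_{N-1})R(x_{N-1},x_N,y_N).$$

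Since $\rho>0$ does not depend on $x_N$, the function $R$ does not depend on its second argument. Varying $x_{N-1}$ then shows that it does not depend on its first argument. Thus $q_{N-1}/w_{N-1}$ is positive and free of the labels, which gives (iv) with $n=N-1$.

Under (iv), write the two densities as $w_{n+1}\rho_{n+1}$ and $w_n\rho_n$. Marginalization gives

$$\rho_n(y_{1:n})\mathbf 1=\int\rho_{n+1}(y_{1:n},y)M_y\mathbf 1\,d\nu(y)\quad\text{a.e.}$$

For almost any fixed $y_{1:n}$, the function $g=\rho_{n+1}(y_{1:n},\cdot)/\rho_n(y_{1:n})$ satisfies (i). It is integrable because the entries of $M_y\mathbf 1$ are at least $\min A$. □

When (i) fails, it may still be possible to normalize whole blocks of observations.

**Lemma 2.** *(i) Let $f\in\operatorname{ri}H$. For all large $d$, there are $J\le k$ and weights $g_{i,j}$ with*

$$f=\sum_{i=1}^JM[g_{i,1}]\cdots M[g_{i,d}]f.\tag{2.5}$$

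*(ii) Let a positive vector $f$ satisfy (2.5). For every $N$ there is a homogeneous HMM with $kJd$ states such that $q_N=w_N\,f(x_N)\,\rho(y_{1:N})$ with $\rho>0$ a.e. Only its initial law depends on $N$, and only through $N \bmod d$.*

**Proof of Lemma 2.**

1. Let $E$ be the linear span of $H$. The identity $h(y_{1:\infty})=[M_{y_1}h(y_{2:\infty})]$ and Fubini's theorem give $M_yE\subset E$ for a.e. $y$. Hence the finite sums of vectors $M[g_1]\cdots M[g_d]f$ form a convex cone $C_d\subset E$.

   Suppose $f\notin C_d$. Separation gives a form $\varphi_d$ of norm 1 on $E$ with $\varphi_d\ge0$ on $C_d$ and $\varphi_d(f)\le0$. Let the weights decrease to indicator functions. We find that $\varphi_d(M_{y_{1:d}}f)$ has a nonnegative integral over every measurable box, so it is nonnegative a.e. By (2.2), $\varphi_d\ge-\eta_d$ on $H$.

   If this happened for infinitely many $d$, a limit point $\varphi\neq0$ would satisfy $\varphi\ge0$ on $H$ and $\varphi(f)\le0$. Since $f\in\operatorname{ri}H$, it would vanish on $H$, hence on $E$, a contradiction. So $f\in C_d$ for all large $d$. Carathéodory's theorem for cones reduces the number of terms to at most $k$.

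2. Put $\beta_{i,j}=M[g_{i,j+1}]\cdots M[g_{i,d}]f$, with $\beta_{i,d}=f$. The state $(x,i,j)$ has label $x$ and emission density $b_y(x)g_{i,j}(y)/m_{g_{i,j}}(x)$. From it, allow the moves to $(x',i',j')$ with $(i',j')=(i,j+1)$ if $j<d$, and with $j'=1$ and $i'$ arbitrary if $j=d$. Give such a move the probability

   $$M[g_{i',j'}](x,x')\,\beta_{i',j'}(x')/\beta_{i,j}(x).$$

   These probabilities sum to one, by the definition of $\beta_{i,j}$ if $j<d$ and by (2.5) if $j=d$.

   Choose $j_0\in\{1,\dots,d\}$ with $j_0+N-1\equiv0\pmod d$. Start at $(x,1,j_0)$ with probability proportional to $m_{g_{1,j_0}}(x)\beta_{1,j_0}(x)$. Every path has $j_N=d$, so its density telescopes to a constant times $w_Nf(x_N)\prod_ng_{i_n,j_n}(y_n)$. The allowed sequences $(i_n,j_n)$ do not depend on the labels, and summing over them gives the claim. □

### 2.3. The least number of states

A homogeneous HMM keeps running after time $N$. We show that if one label has too few states, the continuation retains the structure of the LC-CRF (Lemma 3) and can emit a prescribed pattern (Lemma 4). These lemmas adapt two classical devices: stabilization of subspaces [10] and insertion of cycles into paths [11]. We write $a^t$ for the label $a$ repeated $t$ times.

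**Lemma 3.** *Let a homogeneous HMM be equivalent to $p_N$, with $|\mathcal S_a|\le N-2$ for some label $a$. Let $\lambda_n(y_{1:n})$ be the nonnegative vector whose entry $x$ is $(q_n/w_n)(a^{n-1}x,y_{1:n})$. Then for every $n\ge2$, including $n\ge N$,*

$$\lambda_n(y_{1:n})=\int M_y\,\lambda_{n+1}(y_{1:n},y)\,d\nu(y)\quad\text{a.e.}\tag{2.6}$$

**Proof of Lemma 3.** Let $\alpha_t(y_{1:t})\in\mathbb R^{\mathcal S_a}$ be the row vector whose entry $s$ is the joint density of $X_{1:t}=a^t$, $Y_{1:t}=y_{1:t}$, $S_t=s$. Then $\alpha_{t+1}=\alpha_tT_{y_{t+1}}$, where $T_y(s,s')=P(s,s')e_{s'}(y)$. For $s\in\mathcal S_a$, put

$$F_s(x,x',y,y')=\frac{\sum_{s'\in\mathcal S_x,\,s''\in\mathcal S_{x'}}P(s,s')e_{s'}(y)P(s',s'')e_{s''}(y')}{M_y(a,x)M_{y'}(x,x')}.$$

For all $t\ge1$,

$$\frac{q_{t+2}}{w_{t+2}}(a^txx',\,y_{1:t}yy')=\frac{\sum_s\alpha_t(y_{1:t})(s)\,F_s(x,x',y,y')}{w_t(a^t,y_{1:t})}.\tag{2.7}$$

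Let $Z$ be the subspace of vectors $v$ such that, for all $x'$ and a.e. $(y,y')$, the sum $\sum_sv(s)F_s(x,x',y,y')$ does not depend on $x$. For $t+2\le N$, marginalizing (2.1) shows that $q_{t+2}/w_{t+2}$ depends on the labels only through the last one. Therefore $\alpha_t\in Z$ a.e. for $1\le t\le N-2$.

Let $E_t$ be the smallest subspace that contains $\alpha_1,\dots,\alpha_t$ a.e. These subspaces are nested, $E_1\ne\{0\}$, and their dimensions are at most $N-2$. So $E_t=E_{t+1}$ for some $t\le N-2$. By Fubini's theorem, $E_tT_y\subset E_{t+1}=E_t$ for a.e. $y$. By induction, $\alpha_j\in E_t\subset Z$ a.e. for every $j$.

Thus, at every time, we may replace $x$ by $a$ in (2.7). For $n\ge2$ this gives

$$q_{n+1}(a^{n-1}xx',y_{1:n+1})=w_n(a^{n-1}x,y_{1:n})\,M_{y_{n+1}}(x,x')\,\lambda_{n+1}(y_{1:n+1})(x').$$

Summing over $x'$ and integrating over $y_{n+1}$ yields (2.6). □

**Lemma 4.** *Let $W=W_1\times\dots\times W_\ell$ with all $\nu(W_j)>0$, and put $c=(2\ell)!+\ell$. Let a homogeneous HMM be equivalent to $p_N$, with $|\mathcal S_a|\le N-c$. Then the event $\{X_{1:N+\ell}=a^{N+\ell},\ Y_{N+1:N+\ell}\in W\}$ has positive probability.*

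**Proof of Lemma 4.** Consider the directed graph of positive transitions on $\mathcal S_a$. Choose a maximal family of vertex-disjoint cycles, loops included. Let their lengths be $n_1\ge n_2\ge\cdots$, with sum $\sigma$. The remaining vertices span no cycle. Hence every walk $s_1,\dots,s_N$ in this graph meets a chosen cycle at some time

$$t\le|\mathcal S_a|-\sigma+1\le N-c-\sigma+1.\tag{2.8}$$

We choose multiples $d_i$ of $n_i$ with $\ell\le d_i\le c+\sigma-1$, any two of which are equal or at least $\ell$ apart.

- If $n_i<2\ell$, take $d_i=(2\ell)!=c-\ell$.
- Treat the other indices in increasing order, choosing $d_i$ in $[c,c+\sigma-1]$. Since $\sigma\ge i\,n_i$, this interval contains at least $i$ multiples of $n_i$. Since $n_i\ge2\ell$, each of the $i-1$ earlier choices is at distance less than $\ell$ from at most one of them. So a suitable multiple remains.

The blocks $\{N+1-d_i,\dots,N+\ell-d_i\}$ lie in $\{1,\dots,N\}$, and any two are equal or disjoint. Let $B=B_1\times\dots\times B_N$ be the box that prescribes $W$ on each block and nothing elsewhere. It has positive measure, so by (2.1) the event $\{X_{1:N}=a^N,\ Y_{1:N}\in B\}$ has positive probability. Hence some walk $s_1,\dots,s_N$ in $\mathcal S_a$ has positive probability and satisfies $\int_{B_n}e_{s_n}d\nu>0$ for all $n$.

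This walk meets some cycle $i$ at a time $t$ satisfying (2.8), so $t<N+1-d_i$. Insert $d_i/n_i$ turns of that cycle at time $t$. The new walk has positive probability and length at least $N+\ell$. The states of block $i$ now occupy the times $N+1,\dots,N+\ell$, which proves the claim. □

We can now state the main result.

**Proposition 2.** *Consider a homogeneous LC-CRF with $k$ labels and an arbitrary observation space.*

*(i) If $o\in\operatorname{ri}H$, there is $d$ such that $K(N)\le dk^2$ for all $N$. The equivalent HMMs can be chosen to differ only in their initial law, which depends on $N\bmod d$.*

*(ii) If $o\in H\setminus\operatorname{ri}H$, there is $c$ such that $k(N-c)\le K(N)\le k(N-1)$ for all $N\ge2$.*

*(iii) If $o\notin H$, then $K(N)=k(N-1)$ for all $N\ge2$.*

**Proof of Proposition 2.** Part (i) is Lemma 2 with $f=o$. The upper bounds in (ii) and (iii) are (2.4).

Suppose an equivalent HMM has a label $a$ with at most $N-2$ states. For $y\in\Omega^N$ and $y'\in\Omega^L$, put $u_L(y,y')=M_{y'_{1:L}}\lambda_{N+L}(y,y')\ge0$. By (2.1), $\lambda_N(y)=\rho(y)\mathbf 1$. Iterating (2.6) gives, for a.e. $y$ and all $L$,

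$$\int u_L(y,y')\,d\nu^L(y')=\rho(y)\mathbf 1,\qquad\int|u_L(y,y')|\,d\nu^L(y')=k\rho(y).\tag{2.9}$$

*Case (iii).* Strict separation in the hyperplane of vectors with sum one gives a form $\varphi$ of norm at most 1 and $\gamma>0$, with $\varphi(\mathbf 1)=0$ and $\varphi\ge\gamma$ on $H$. By (2.3) and (2.9),

$$0=\int\varphi(u_L)\,d\nu^L\ge(\gamma-\eta_L)\,k\rho(y).$$

This is false for large $L$. So every label has at least $N-1$ states.

*Case (ii).* A supporting hyperplane at $o$ gives a form $\varphi$ of norm at most 1 with $\varphi(\mathbf 1)=0$, which is nonnegative and not identically zero on $H$. For some $\gamma>0$, the event $\{\varphi(h)\ge4\gamma\}$ has positive $\nu^\infty$-measure. Choose $\ell$ with $\eta_\ell\le\gamma$.

The quantity $\varphi([M_{y_{1:\ell}}\mathbf 1])$ is a continuous function of $(b_{y_1},\dots,b_{y_\ell})$. Hence $\Omega^\ell$ is covered by countably many measurable boxes on each of which it varies by at most $\gamma$. For one such box $W$, the event $\{y_{1:\ell}\in W,\ \varphi(h)\ge4\gamma\}$ has positive measure. Then $\nu^\ell(W)>0$, and two applications of (2.2) give

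$$\varphi(h(y_{1:\infty}))\ge\gamma\quad\text{whenever }y_{1:\ell}\in W.$$

Put $c=(2\ell)!+\ell\ge3$, which depends only on the LC-CRF. Suppose an equivalent HMM has $|\mathcal S_a|\le N-c$. For $L\ge\ell$, (2.3) and (2.9) give

$$0=\int\varphi(u_L)\,d\nu^L\ \ge\ \gamma\int_{W\times\Omega^{L-\ell}}|u_L|\,d\nu^L-\eta_Lk\rho(y)\ =\ \gamma\int_W|u_\ell|\,d\nu^\ell-\eta_Lk\rho(y).$$

The last equality uses (2.6) and the linearity of $|\cdot|$ on nonnegative vectors. Letting $L\to\infty$ gives $u_\ell=0$ a.e. on $\Omega^N\times W$. The matrices $M_y$ are positive, so $\lambda_{N+\ell}=0$ a.e. on that set. This contradicts Lemma 4. So every label has more than $N-c$ states. □

**Remark 1**

By Lemma 2 and Proposition 2, $K(N)$ is bounded if and only if (2.5) holds with $f=\mathbf 1$ for some $d$. For finite $\Omega$, this says that for some $d$ the linear system

$$\sum_{y\in\Omega^d}g(y)\,M_{y_{1:d}}\mathbf 1=\mathbf 1\tag{2.10}$$

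has a solution $g>0$. Indeed, sums of products of weights form a dense convex subset of the open orthant of $\mathbb R^{\Omega^d}$, so they fill it. Proposition 1 is the case $d=1$.

**Remark 2**

All cases occur with $\Lambda=\Omega=\{1,2\}$. Take $A=\begin{pmatrix}1&3\\3&1\end{pmatrix}$, $b_1\propto(\theta,1)$ and $b_2\propto(5,1)$, with $0<\theta<5$. On the ratio $t=u(1)/u(2)$, the matrices $M_1$ and $M_2$ act by $t\mapsto F(\theta t)$ and $t\mapsto F(5t)$. Here $F(t)=(t+3)/(3t+1)$ is decreasing, $F(1)=1$ and $F(5)=1/2$.

- If $\theta<1$, the vectors $M_1\mathbf 1$ and $M_2\mathbf 1$ lie on opposite sides of $\mathbf 1$, so $K(N)=2$.
- If $1\le\theta<2$, system (2.10) has no positive solution for $d=1$. It has one for $d=2$, because $F(\theta/2)>1>F(5/2)$. So $3\le K(N)\le8$ for $N\ge3$.
- If $\theta=2$, both maps preserve $[1/2,1]$, and alternating observations give both endpoints as ratios of $h$. This is case (ii).
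- If $\theta>2$, both maps send $[1/2,1]$ into $[1/2,F(\theta/2)]$, and $F(\theta/2)<1$. So $K(N)=2(N-1)$ for $N\ge2$.

## 3. Approximate equivalence

Let $K_\varepsilon(N)$ be the least number of states of a homogeneous HMM such that

$$\frac12\sum_{x_{1:N}}\int\big|q_N(x_{1:N},y_{1:N})-p_N(x_{1:N}|y_{1:N})\,q_N(y_{1:N})\big|\,d\nu^N\le\varepsilon,\tag{3.1}$$

where $q_N(y_{1:N})$ is its observation density. The left side is the total variation distance between the two posteriors, averaged under the HMM's own observation law. No positivity of that law is required, so the HMM may concentrate on the observations it handles best.

**Proposition 3.** *(i) If $o\in H$, then $K_\varepsilon(N)$ is bounded in $N$ for every $\varepsilon>0$.*

*(ii) If $o\notin H$ and $U$ is bounded (for example, if $\Omega$ is finite), there are $\varepsilon,c'>0$ such that $K_\varepsilon(N)\ge c'(N-1)$ for all $N\ge2$.*

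**Proof of Proposition 3.** For (i), choose $f\in\operatorname{ri}H$ so close to $o$ that $\max f/\min f\le1+\varepsilon$. The HMM of Lemma 2 has posterior at least $p_N/(1+\varepsilon)$. Its error is therefore at most $\varepsilon$ at almost every observation.

For (ii), choose $\gamma>0$ and $\varphi(u)=\sum_x\varphi_xu(x)$ with $|\varphi_x|\le1$, $\varphi(\mathbf 1)=0$, and $\varphi\ge2\gamma$ on $H$. Fix $L\ge1$ with $\eta_L\le\gamma$. All entries of all $M_y$ lie in an interval $[\mu_-,\mu_+]$ with $\mu_->0$. Set

$$\delta=\gamma\mu_-/\mu_+\le1,\qquad\varepsilon=\delta^2/512.$$

Let $\mathbb P$ be the law of an HMM satisfying (3.1), run for infinite time. Let $\mathbb Q$ be the law with density $p_N(x_{1:N}|y_{1:N})q_N(y_{1:N})$.

1. *A statistic that detects the last position.* For $n\ge2$, let $v_n$ be the column of $M_{Y_{n+1:n+L}}$ indexed by $X_{n+L}$. Put

   $$\psi_n=\frac{\mu_-\,\varphi_{X_n}}{M_{Y_n}(X_{n-1},X_n)},\qquad\bar\psi_n=\frac{\mu_-\,\varphi(v_n)}{(M_{Y_n}v_n)(X_{n-1})},\qquad\xi_n=\bar\psi_n-\psi_n.$$

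   Both $|\psi_n|$ and $|\bar\psi_n|$ are at most 1. Finite blocks of observations have densities, so (2.3) gives $\bar\psi_n\ge\delta$ almost surely under $\mathbb P$.

   Under $\mathbb Q$, the law of $X_N$ given all other variables is proportional to $M_{Y_N}(X_{N-1},\cdot)$. Hence $\mathbb E_{\mathbb Q}\psi_N=0$, and (3.1) gives

   $$\mathbb E_{\mathbb P}\,\xi_N\ge\delta-2\varepsilon\ge\delta/2.\tag{3.2}$$

   Now let $2\le n\le N-L$. Under $\mathbb Q$, the law of $X_n$ given $Y_{1:N}$, $X_{1:n-1}$ and $X_{n+L}$ is proportional to $M_{Y_n}(X_{n-1},\cdot)v_n(\cdot)$. So $\bar\psi_n$ is the corresponding conditional mean of $\psi_n$, and $\mathbb E_{\mathbb Q}[\xi_n\mid Y_{1:N},X_{1:n-1}]=0$.

   Take $m\geq1$ indices in $[2,N-L]$ with gaps at least $L+1$. The corresponding $\xi_n$ are martingale differences under $\mathbb Q$, bounded by 2. By Azuma's inequality [12], their average $\Xi$ satisfies $\mathbb Q(\Xi\ge z)\le e^{-mz^2/8}$ for $z>0$. In particular,

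   $$\mathbb Q(\Xi\ge\delta/8)\le e^{-m\varepsilon}.\tag{3.3}$$

2. *Active states.* Adjoin an independent uniform variable on $[0,1]$. Let $G$ be the event that it is at most the ratio of the densities of $\mathbb Q$ and $\mathbb P$ at $(X_{1:N},Y_{1:N})$. Then $\mathbb P(G^c)\le\varepsilon$, and $\mathbb P(G\cap B)\le\mathbb Q(B)$ for every event $B$ determined by $(X_{1:N},Y_{1:N})$.

   For $1\le t\le N-1$, call a state $s$ "active at $t$" if $\mathbb P(S_t=s)>0$ and

   $$\mathbb E_{\mathbb P}[\xi_N\mid S_t=s]\ge\delta/4,\qquad\mathbb P(G^c\mid S_t=s)\le\delta/32.$$

   By (3.2) and $\xi_N\le2$, the state $S_t$ satisfies the first inequality with probability at least $\delta/8$. By Markov's inequality, it violates the second with probability at most $32\varepsilon/\delta=\delta/16$. Thus $S_t$ is active at $t$ with probability at least $\delta/16$.

3. *Each state contributes a bounded amount.* Fix $s$, and let $t_0>t_1>\cdots$ be the times at which it is active. Fix $i$ and put $m=\lfloor i/(L+1)\rfloor$. If $m\ge1$, consider

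   $$n_j=N-(t_{i-j(L+1)}-t_i),\qquad j=1,\dots,m.$$

   These indices lie in $[t_i+1,N-L-1]$ and have gaps at least $L+1$. Homogeneity gives

   $$\mathbb E_{\mathbb P}[\xi_{n_j}\mid S_{t_i}=s]=\mathbb E_{\mathbb P}[\xi_N\mid S_{t_{i-j(L+1)}}=s]\ge\delta/4.$$

   Given $S_{t_i}=s$, their average $\Xi\le2$ is therefore at least $\delta/8$ with probability at least $\delta/16$. The event $G\cap\{\Xi\ge\delta/8\}$ then has conditional probability at least $\delta/32$. With (3.3),

   $$\mathbb P(S_{t_i}=s)\le(32/\delta)\,e^{-m\varepsilon}.$$

   This bound is trivial when $m=0$. Summing over $i$ gives $\sum_i\mathbb P(S_{t_i}=s)\le C$, where $C=32(L+1)/(\delta(1-e^{-\varepsilon}))$.

Summing over $s$ and using step 2, we get $C|\mathcal S|\ge(N-1)\delta/16$. □

## 4. Undecidability of the criterion

For each $d$, condition (2.10) can be tested by linear programming. We show that the unbounded search over $d$ cannot be replaced by any algorithm.

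We use the undecidability of Post's correspondence problem with seven pairs [13]: given pairs $(\omega_i,\omega_i')$, $1\le i\le7$, of words over $\{1,2\}$, decide whether $\omega_{i_1}\cdots\omega_{i_n}=\omega'_{i_1}\cdots\omega'_{i_n}$ for some $n\ge1$ and some indices. Its encoding by matrices goes back to Paterson [14]. Related undecidability results concern invariant cones [15] and self-affine sets [16].

**Proposition 4.** *Let $|\Lambda|=144$ and $|\Omega|=28$. No algorithm decides, from positive rational tables $e^V$ and $e^U$, whether $K(N)$ is bounded.*

**Proof of Proposition 4.**

1. *From words to matrices.* Reading words over $\{1,2\}$ in base 3 is injective. Let $z=(z_1,z_2,1)$ hold the values of the two concatenations. Appending pair $i$ multiplies $z$ by an integer matrix $C_i$. Put $D_i=C_i\otimes C_i$ and $v=(0,0,1)^{\otimes2}$. Choose a rational row vector $u$ with $u(z\otimes z)=(z_1-z_2)^2-z_3^2/2$.

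   The instance is solvable if and only if $uDv<0$ for some nonempty product $D$ of the $D_i$. After positive rational rescaling, we may assume $|D_iz|\le|z|$ and $|uz|\le|z|$ on $\mathbb R^9$.

2. *From matrices to a convex set.* Let $0<\theta<1/2$. On $\mathbb R\times\mathbb R\times\mathbb R^9$, consider 28 affine contractions $f_y$. Seven are

   $$f_i(s,t,z)=\theta\,(t+uD_iz,\ t,\ D_iz).$$

   The other 21 are constant. Their values are $(0,0,v)$, $(0,0,0)$, $(0,2,0)$, and $(0,1,\pm e_j)$ for the nine basis vectors $e_j$.

   Let $\Gamma$ be the convex hull of the limits of all infinite compositions $f_{y_1}\circ f_{y_2}\circ\cdots$. These limits are the 21 constants $(0,t,z)$ and their images $\theta^n(t+uDz,t,Dz)$, with $D$ a product of $n\ge1$ of the $D_i$.

   Put $\tau=(0,1,0)$. The set $\Gamma$ contains a neighbourhood of $\tau$ in the hyperplane $s=0$, and it contains a point with $s>0$. Every constant other than $(0,0,v)$ has $t\ge|z|$, so its images have $s\ge0$. Hence $\Gamma$ has a point with $s<0$ exactly when the instance is solvable. It follows that $\tau\in\operatorname{ri}\Gamma$ exactly in that case.

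3. *From affine maps to positive matrices.* For $\zeta\in\mathbb R^{11}$ and $\sigma>0$, put

   $$\iota(\zeta)=\tfrac1{12}\mathbf 1+\sigma\Big(\zeta-\tau,\ -\sum_j(\zeta-\tau)_j\Big).$$

   This is an affine bijection onto the vectors of $\mathbb R^{12}$ with sum one. Let $G_y$ be the matrix that agrees with $\iota f_y\iota^{-1}$ on that hyperplane. Its entries are $1/12+O(\theta+\sigma)$. We can therefore compute rational $\theta,\sigma$ that make all $G_y$ positive.

4. *From positive matrices to an LC-CRF.* Compute a rational $\eta>0$ such that, with $R=I+\eta\mathbf 1\mathbf 1^{T}$, all $B_y=R^{-1}G_y$ are positive. On $\Lambda=\{1,\dots,12\}^2$, set

   $$e^{V((i,j),(i',j'))}=R(j,i'),\qquad e^{U((i,j),y)}=B_y(i,j).$$

   For $z\in\mathbb R^{12}$ write $\hat z(i,j)=z(j)$. Then $M_y\hat z$ is a positive multiple of $\widehat{RB_yz}=\widehat{G_yz}$. So the injective affine map $\zeta\mapsto\widehat{\iota(\zeta)}/12$ sends $\Gamma$ onto $H$ and $\tau$ to $o$.

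By Proposition 2, $K(N)$ is bounded if and only if the instance is solvable. □

## 5. Discussion

The equivalence proved in [3] holds one length at a time and uses position-dependent transitions. For homogeneous LC-CRFs we determined when this dependence can be removed. If $o\in\operatorname{ri}H$, one finite homogeneous HMM, with a suitable initial law, gives the exact posterior at every length, and hence the same Bayesian classifiers. Otherwise every label needs $N-O(1)$ states. No intermediate growth occurs.

This also bears on pairwise Markov chains, which [3] suggests as a next step. For finite $\Omega$, a homogeneous Markov chain on $\Lambda\times\Omega$ is a homogeneous HMM in the sense of Definition 1, with $k|\Omega|$ states. When $o\notin\operatorname{ri}H$, no such chain is equivalent to $p_N$ for large $N$. The same holds after adding an auxiliary variable with a fixed finite range.

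We have not determined the best constant $c$ in Proposition 2(ii) or the best constants in Proposition 3(ii). Potentials that take the value $-\infty$, and so forbid some transitions, are not covered.
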